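\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{{\bf 1}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cR}{{\cal R}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}
\centerline{\bf Minimax Estimation of Linear Multiplier for SDEs with}
\centerline{\bf Generalized Stochastic Volatility: Beyond the White Noise Rate}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:} Let the path of a solution of
$$dX_t=\theta(t)X_t\,dt+\ep\,\sigma(t,X_t,Y_t)\,dW_t,\quad X_0=x_0,\quad 0\le t\le T,$$
be observed. The multiplier $\theta(\cdot)$ has H\"older smoothness $\beta$, and neither $\sigma$ nor the law of $Y$ is known. Constant volatility, for which the minimax root mean square error is of order $\ep^{2\beta/(2\beta+1)}$, is shown to be the worst case. If the volatility is itself driven by $W$, its path reveals a part of the noise, and the minimax rate improves to $\ep^{2\beta/(2\beta+1-2\gamma)}$. Here $\gamma\in(0,1/2]$ measures how nearly linear the response of the volatility to the noise is. For rough volatility a factor $\log(1/\ep)$ appears at $\gamma=1/2$. We also find the minimax rate for every correlation between the noises of $X$ and of the volatility. One estimator attains all these rates. For It\^o volatility driven by $W$ the rate is $\ep$, and we obtain the exact minimax constant.

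\head{Keywords:} Nonparametric estimation; Linear multiplier; Minimax rate; Generalized stochastic volatility; Rough volatility; Small noise.

\head{Mathematics Subject Classification:} Primary 62G05; Secondary 62M09.

\section{Introduction}
Our subject is the estimation of the linear multiplier $\theta(t)$ in the stochastic differential equation
\begin{equation}\label{sde}
dX_t=\theta(t)X_t\,dt+\ep\,\sigma(t,X_t,Y_t)\,dW_t,\quad X_0=x_0>0,\quad 0\le t\le T,
\end{equation}
from a continuous record of $X$. Here $W$ is a standard Brownian motion and $0<\ep\le e^{-1}$ is known. We also estimate the limiting drift
$$J(t)=\theta(t)x_t,\qquad x_t=x_0\exp\Big\{\int_0^t\theta(s)\,ds\Big\}.$$
(A change of sign covers $x_0<0$, and $J=0$ if $x_0=0$.) The model of Hull and White (1987) has the form (\ref{sde}). So do the models of Hobson and Rogers (1998), where one Brownian motion drives both the price and its volatility, and the rough volatility models of Gatheral et al. (2018). Khlifa et al. (2016, 2018) estimated a constant drift parameter in such equations.

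For $\sigma\equiv1$ the nonparametric problem is treated in Kutoyants (1994). The best root mean square error for smoothness $\beta$ is then of order $\ep^{2\beta/(2\beta+1)}$, as in Gaussian white noise (Ibragimov and Has'minskii (1981)). Delattre and Hoffmann (2001) showed, for integrated squared error, that a random volatility independent of the noise changes the minimax constant while the rate stays the same. Prakasa Rao (2024a) considered (\ref{sde}) with $Y$ adapted to the filtration of $W$, and with $\sigma$ Lipschitz in $x$ and bounded by a multiple of $(1+x^2)^{1/2}$. His Theorem 2.2 gives a kernel estimator of $J(t)$ with root mean square error $O(\ep^{(\beta-1)/\beta})$ for integer $\beta\ge3$; in his notation $\beta=k+2$. Kernel estimators for related equations are studied in Prakasa Rao (2024b, 2026).

These kernel estimators make no use of the volatility path, although the quadratic variation of $X$ determines it. We use this path to reconstruct the noise and subtract it, and we determine how much can be gained in this way. For example, let $\beta=3$. The bound of Prakasa Rao (2024a) is $\ep^{2/3}$, and the optimal rate under his conditions alone is $\ep^{6/7}$ (Theorem 2.1). When the volatility responds to $W$ in a nondegenerate way, the optimal rate lies between $\ep^{6/7}$ and $\ep$ and is strictly faster than the former (Theorems 2.2, 2.3 and 4.1). The rate in Theorem 2.1 follows by classical arguments. The other three theorems are the main contribution and, to the best of our knowledge, are new.

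Several ingredients are borrowed. Romano and Touzi (1997) split the noise into a part carried by the volatility and an independent part for the purpose of option pricing. A recovered volatility path is used for inference on other quantities by Gloter (2007) and Wang and Mykland (2014). Our condition $(V_2)$ is a moment version of the controlled paths of Gubinelli (2004), and the fact that roughness identifies the coefficient in such an expansion appears in Friz and Shekhar (2013). We also use local polynomials and two-point lower bounds (cf. Tsybakov (2009)), and a comparison of bandwidths in the spirit of Lepskii (1990).

Write $\beta=q+\alpha$ with an integer $q\ge0$ and $0<\alpha\le1$. Let $\Theta_\beta(L)$ be the set of functions on $[0,T]$ such that
$$|\theta(t)|\le L,\qquad|\theta^{(q)}(t)-\theta^{(q)}(s)|\le L|t-s|^\alpha .$$
A {\it model} consists of $\theta\in\Theta_\beta(L)$, a Borel function $\sigma$, and a filtered probability space carrying a Brownian motion $W$ and continuous adapted processes $X,Y$ which satisfy (\ref{sde}). An {\it estimator} is a Borel function of the path of $X$. Put
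$$I=(x_0e^{-LT-1},x_0e^{LT+1}),\qquad A=\{X_t\in I\mbox{ for all }t\le T\},$$
and $\tau=T\wedge\inf\{t:X_t\notin I\}$. For $t\le\tau$ define the relative volatility
$$V_t=\sigma(t,X_t,Y_t)/X_t .$$
We write $\|\cdot\|_p$ for the norm of $L^p(P)$ and $|\cdot|_2$ for that of $L^2[0,T]$. Numbers $a\in(0,T)$, $K>2$ and $M>0$ are fixed throughout. The positive constants $C,c$ may depend on $a,K,M,\beta,L,T,x_0$, on the kernels, and on the indices $H,\gamma$ introduced below. They never depend on $\ep$, on the time point, on the correlation $\rho$ or on the model.

\head{Lemma 1.1:} {\it Let $p\in\{2,8\}$ and suppose that $\|V_t\one_{t\le\tau}\|_p\le K$ for all $t$. Then $P(A^c)\le C\ep^p$. Further, every estimator $\check\theta$ which vanishes outside $A$ satisfies}
\begin{equation}\label{toJ}
\|\check\theta X_t-J(t)\|_2\le C\|\check\theta-\theta(t)\|_2+C\ep .
\end{equation}

\head{Proof:} The inequalities of Gronwall and of Burkholder, Davis and Gundy give
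$$\Big\|\sup_{t\le\tau}|X_t-x_t|\Big\|_p\le\ep e^{LT}\Big\|\sup_{t\le\tau}\Big|\int_0^tX_sV_s\,dW_s\Big|\Big\|_p\le C\ep .$$
On $A^c$ we have $|X_\tau-x_\tau|\ge c$, so Markov's inequality proves the first claim. On $A$ the process $X$ is bounded and $\check\theta X_t-J(t)=(\check\theta-\theta(t))X_t+\theta(t)(X_t-x_t)$. On $A^c$ the error equals $|J(t)|\le C$. This gives (\ref{toJ}). \eop

\section{Main Results}
For a class $\cM$ of models and $t\in[a,T]$, let
$$\cR_\ep(t,\cM)=\inf_{\check\theta}\sup_{\cM}\|\check\theta-\theta(t)\|_2$$
be the minimax risk. Define $\cR^J_\ep(t,\cM)$ likewise with $J(t)$ in place of $\theta(t)$.

We begin with volatilities having no structure. Let $\cM_2$ be the class of models with $\|V_t\one_{t\le\tau}\|_2\le K$ for all $t$. Let $\cM_\infty$ be the subclass with $|V|\le K$ on $[0,\tau]$, and $\cM_{\rm const}$ the subclass with $\sigma(t,x,y)=Kx$. For a suitable $K$, the class $\cM_\infty$ contains the models of Prakasa Rao (2024a). Take a bounded kernel $G$ on $[0,1]$ with $\int G=1$ and $\int u^jG(u)\,du=0$ for $1\le j\le q$, and put
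$$\bar\theta(t)=\frac{\one_A}{h}\int_{t-h}^tG\Big(\frac{t-s}h\Big)\frac{dX_s}{X_s},\qquad h=a\ep^{2/(2\beta+1)}.$$

\head{Theorem 2.1:} {\it Let $\beta>0$ and $t\in[a,T]$.

\noindent(a) In every model of $\cM_2$,
$$\|\bar\theta(t)-\theta(t)\|_2+\|\bar\theta(t)X_t-J(t)\|_2\le C\ep^{2\beta/(2\beta+1)}.$$
(b) Both $\cR_\ep(t,\cM_{\rm const})$ and $\cR^J_\ep(t,\cM_{\rm const})$ are at least $c\,\ep^{2\beta/(2\beta+1)}$.

\noindent(c) $\cR_\ep(t,\cM_\infty)/\cR_\ep(t,\cM_{\rm const})\to1$ as $\ep\to0$.}

\medskip
We turn to volatilities which respond to the noise. Let
$$0<H\le1/2,\qquad0<\gamma\le1-H,\qquad0\le\rho\le1,\qquad\bar\rho=\sqrt{1-\rho^2}.$$
The class $\cM(H,\gamma,\rho)$ consists of the models with the following two properties.

\medskip
\noindent$(V_1)$ The process $V$ is positive and continuous on $[0,\tau]$, and
$$\Big\|\sup_{t\le\tau}(V_t+V_t^{-1})\Big\|_8\le K.$$
We then write $U=\log V$.

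\medskip
\noindent$(V_2)$ We have $W=\rho B+\bar\rho B'$ for a planar Brownian motion $(B,B')$ of the filtration; if $\rho=1$, then $B=W$ and $B'$ is not needed. Let $B^H$ be the continuous version of $B^H_t=\int_0^t(t-s)^{H-1/2}dB_s$. For each $t\in[a,T]$ there is a real random variable $\kappa_t$ such that
$$R_{s,t}=B^H_t-B^H_s-\kappa_t(U_t-U_s),\qquad0\le s\le t,$$
satisfies
$$\|\one_AR_{s,t}\|_8\le M\omega(t-s),\qquad\omega(\delta)=\delta^{H+\gamma}+\ep\,\delta^{1/2}\one_{H<1/2}.$$

The case $\rho=1$ is that of a single Brownian motion, as in Prakasa Rao (2024a). A negative correlation is covered by changing the signs of $B$ and $\kappa_t$. The second term of $\omega$ allows $V$ to depend on $X$. Examples are given in Remarks 2.1.

We construct the estimator at a point $t\in[a,T]$ in three steps, working on $A$. The identity $d\langle X\rangle_s/ds=\ep^2X_s^2V_s^2$ and Theorem A.1 of the Appendix show that $V$, $U$ and
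\begin{equation}\label{Z}
Z_s=\int_0^s\frac{dX_u}{X_uV_u}=\int_0^s\frac{\theta(u)}{V_u}\,du+\ep W_s
\end{equation}
are Borel functions of $X$ which do not depend on the model.

{\it Step 1: the response of the volatility.} For $u>0$ put
$$\chi_H(u)=u^{H-1/2}-(u-1)^{H-1/2}\one_{u>1},\qquad v_H=\int_0^\infty\chi_H^2(u)\,du .$$
Let $\delta_n=t2^{-n}$ and $\Delta_nF=F_t-F_{t-\delta_n}$ for a process $F$. Define
$$\hat H=\lim_{n\to\infty}\frac{\log|\Delta_nU|}{\log\delta_n},\qquad
\hat\kappa=(\hat H+\tfrac12)\,v_{\hat H}\lim_{N\to\infty}\frac{\sum_{n=1}^{N^2}\delta_n^{-\hat H-1/2}\Delta_nU\,\Delta_nZ}{\sum_{n=1}^{N^2}\delta_n^{-2\hat H}(\Delta_nU)^2}.$$

{\it Step 2: local polynomials with the noise subtracted.} Fix a smooth function $w\ge0$ with compact support in $(0,1)$ and $\int w=1$. Let $z(u)=(1,u,\dots,u^q)^\top$ and $g=wz$. Let $w_0\in(0,1]$ be the least eigenvalue of $\int wzz^\top$. Put $\phi_{1/2}=g'$ and
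$$\phi_H(u)=\frac{\cos\pi H}{\pi}\int_0^u(u-v)^{-H-1/2}g'(v)\,dv,\qquad H<1/2 .$$
For $0<h\le a$ define
\begin{align*}
\Sigma_h&=\int_0^1w(u)z(u)z(u)^\top V_{t-hu}^{-1}\,du,\\
Q_h&=\frac1h\int_0^tg\Big(\frac{t-s}h\Big)dZ_s-\hat\kappa\,h^{-\hat H-1/2}\int_0^\infty\phi_{\hat H}(u)\,U_{(t-hu)_+}\,du .
\end{align*}
Let $h_j=a2^{-j}$, $j\ge0$, and let $\hat\theta_j$ be the first coordinate of $\Sigma_{h_j}^{-1}Q_{h_j}$.

{\it Step 3: combining the bandwidths.} Let $[y]_b$ be the point of $[-b,b]$ nearest to $y$. Let $V^*$ and $V_*$ be the maximum and the minimum of $V$ on $[0,T]$. Put
\begin{equation}\label{est}
b_j=\frac{L\sqrt{q+1}}{w_0}\,\frac{V^*}{V_*}\,h_j^\beta,\qquad
\hat\theta(t)=\Big[\hat\theta_0+\sum_{j\ge0}[\hat\theta_{j+1}-\hat\theta_j]_{4b_j}\Big]_L .
\end{equation}
The series converges because $\sum b_j<\infty$. We set $\hat\theta(t)=0$ outside $A$, and also if one of the above quantities is undefined or $\hat H\notin(0,1/2]$. The estimator does not involve $\sigma$, the law of $Y$, or any of $H,\gamma,\rho,K,M$.

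Define
$$r_\ep=(\ep\bar\rho)^{\frac{2\beta}{2\beta+1}}+r_\ep^*,\qquad
r_\ep^*=\begin{cases}\ep^{\frac{2\beta}{2\beta+1-2\gamma}}&\mbox{if }\gamma<1/2,\\ \ep\log(1/\ep)&\mbox{if }\gamma=1/2\mbox{ and }H<1/2,\\ \ep&\mbox{otherwise.}\end{cases}$$

\head{Theorem 2.2:} {\it Let $\beta\ge1/2$. For all $H,\gamma,\rho$ as above,}
$$\sup_{\cM(H,\gamma,\rho)}\ \sup_{a\le t\le T}\Big(E|\hat\theta(t)-\theta(t)|^2+E|\hat\theta(t)X_t-J(t)|^2\Big)\le Cr_\ep^2 .$$

\head{Theorem 2.3:} {\it Let $\beta>0$ and $\gamma\le1/2$. For every $t_0\in[a,T]$,
$$\cR_\ep(t_0,\cM(H,\gamma,\rho))\ge c\,r_\ep,\qquad\cR^J_\ep(t_0,\cM(H,\gamma,\rho))\ge c\,r_\ep .$$
If $\gamma\le H$, these bounds hold already for the subclass in which $Y$ is adapted to the filtration of $B$ and $\sigma(t,x,y)=x\exp(\arctan\eta y)$ for a small fixed $\eta>0$.}

\medskip
Thus $r_\ep$ is the minimax rate for $\beta\ge1/2$ and $\gamma\le1/2$, uniformly in $\rho$. When $\rho=1$, the subclass in the last statement satisfies the conditions of Prakasa Rao (2024a). For $\gamma>1/2$ we claim only the upper bound.

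\head{Remarks 2.1:} (i) Let $Y_t=y_0+\int_0^tF_1(Y_s)\,ds+B^H_t$ with $F_1$ Lipschitz. Let $\sigma=x\exp F(t,x,y)$ for $x\in\bar I$, where $F$ has bounded continuous derivatives of orders one and two and $|F_y|\ge e^{-C(1+|y|)}$. If $H=1/2$, let $F$ be free of $x$. By Gronwall's lemma $\sup|Y|\le C(1+\sup|B^H|)$, so $\sup|Y|$ has all exponential moments and $(V_1)$ holds for some $K$. With $\kappa_t=1/F_y(t,X_t,Y_t)$, Taylor's formula gives, on $A$,
$$|R_{s,t}|\le\int_s^t|F_1(Y_u)|\,du+C|\kappa_t|\big(t-s+|X_t-X_s|\one_{H<1/2}+|Y_t-Y_s|^2\big).$$
In every $L^p$, the increment $\one_A(X_t-X_s)$ is $O(t-s+\ep(t-s)^{1/2})$ and $Y_t-Y_s$ is $O((t-s)^H)$. Hence $(V_2)$ holds with $\gamma=H$ for some $M$. For $\rho=1$ the error is therefore $O(\ep^{2\beta/(2\beta+1-2H)})$. This is $O(\ep)$ when $Y$ is, for instance, an Ornstein--Uhlenbeck process driven by $W$. If $F=\eta y$ with $\eta\ne0$, as in the Hull--White model and its rough analogue, then $R_{s,t}=-\int_s^tF_1(Y_u)\,du$ and $\gamma=1-H$. For $\rho=1$ the error is then $O(\ep)$ for every $H$.

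(ii) For a fixed $\rho<1$ the exponent is the classical one, with the noise level reduced from $\ep$ to $\ep\bar\rho$. The exponent improves only when $\rho$ equals one or tends to one with $\ep$. Step 1 makes essential use of the continuous record.

(iii) Theorem 4.1 of Prakasa Rao (2024a) states a mean square error of order $\ep^{4\beta/(2\beta-1)}$ under conditions which allow $\sigma=Kx$. By Theorem 2.1(b) no estimator has this property. In the proof given there, a variance term of order $\ep^2/\varphi_\ep$, where $\varphi_\ep$ is the bandwidth, is entered as $\ep^2\varphi_\ep$.

\section{Proofs of Theorems}
Fix a smooth function $\psi$ with compact support in $(-1,1)$ and $0\le\psi\le1=\psi(0)$. When $t_0$ is the point of estimation, write $\psi_h(s)=\psi((s-t_0)/h)$. The $\alpha$-H\"older constant of $\psi_h^{(q)}$ is at most $Ch^{-\beta}$. Hence $ch^\beta\psi_h\in\Theta_\beta(L)$ for all $h\le a$ if $c$ is small.

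\head{Proof of Theorem 2.1:} (a) On $A$,
$$\bar\theta(t)-\theta(t)=\int_0^1G(u)\{\theta(t-hu)-\theta(t)\}\,du+\frac\ep h\int_{t-h}^tG\Big(\frac{t-s}h\Big)V_s\one_{s\le\tau}\,dW_s .$$
The first term is $O(h^\beta)$ by Taylor's formula. The second has $L^2$ norm at most $C\ep h^{-1/2}$ by the It\^o isometry. Lemma 1.1 takes care of $A^c$ and of $J(t)$.

(b) In $\cM_{\rm const}$, observing $X$ amounts to observing
\begin{equation}\label{wn}
\log(X_s/x_0)+\tfrac12\ep^2K^2s=\int_0^s\theta(u)\,du+\ep KW_s .
\end{equation}
Compare $\theta=0$ with $\theta=f=ch^\beta\psi_h$, where $t_0=t$ and $h=a\ep^{2/(2\beta+1)}$. The Kullback divergence is $|f|_2^2/(2\ep^2K^2)$, which is at most $1/2$ for small $c$. The two values of $\theta(t)$ differ by $ch^\beta$, and those of $J(t)$ by at least $x_0ch^\beta$. Now apply (A.1).

(c) Let $\Psi$ be an estimator based on (\ref{wn}). We may assume that $|\Psi|\le L$. Given a model in $\cM_\infty$, adjoin an independent Brownian motion $W'$ and put
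$$\bar Z_s=\int_0^s\theta(u)\,du+\ep\int_0^sV_u\one_{u\le\tau}\,dW_u+\ep\int_0^s(K^2-V_u^2\one_{u\le\tau})^{1/2}dW'_u .$$
By L\'evy's characterization, $\bar Z$ has the law of (\ref{wn}). On $A$ the first two terms add up to $\int_0^sdX_u/X_u$. Given $X$, on $A$, the third term is a centred Gaussian process with independent increments and variance $\ep^2K^2s-\langle\log X\rangle_s$. Therefore $\one_AE[\Psi(\bar Z)\mid X]$ is a function of $X$ which does not depend on the model. By Jensen's inequality and Lemma 1.1, its $L^2$ error exceeds that of $\Psi$ by at most $C\ep$. Thus
$$0\le\cR_\ep(t,\cM_\infty)-\cR_\ep(t,\cM_{\rm const})\le C\ep,$$
and (c) follows from (b). \eop

We need two lemmas for Theorem 2.2. Note first that
\begin{equation}\label{chi}
\chi_H(u)=u^{H-1/2}\ge1\ \ (u\le1),\qquad|\chi_H(u)|\le Cu^{H-3/2}\ \ (u\ge2),
\end{equation}
and that $\chi_H$ is square integrable on $[1,2]$. Also $\chi_{1/2}=\one_{(0,1]}$.

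\head{Lemma 3.1:} {\it In every model of $\cM(H,\gamma,\rho)$ we have $\hat H=H$ and $\hat\kappa=\ep\rho\kappa_t$ almost surely on $A$.}

\head{Proof:} The variables
$$\xi_n=\delta_n^{-H}\Delta_nB^H=\delta_n^{-1/2}\int_0^t\chi_H\Big(\frac{t-s}{\delta_n}\Big)dB_s,\qquad\zeta_n=\delta_n^{-1/2}\Delta_nW$$
are jointly Gaussian and centred. We have $1\le E\xi_n^2\uparrow v_H$ and $E\xi_n\zeta_n=\rho/(H+\frac12)$. By the Borel--Cantelli lemma, almost surely,
\begin{equation}\label{size}
n^{-2}\le|\xi_n|\le n,\qquad|\zeta_n|\le n\qquad\mbox{for all large }n.
\end{equation}
By $(V_2)$ the norms $\|\one_A\delta_n^{-H}R_{t-\delta_n,t}\|_8$ decay geometrically. The same lemma and (\ref{Z}) therefore give, almost surely on $A$,
\begin{equation}\label{approx}
\kappa_t\delta_n^{-H}\Delta_nU=\xi_n+O(2^{-cn}),\qquad\delta_n^{-1/2}\Delta_nZ=\ep\zeta_n+O(2^{-n/2}),
\end{equation}
with random implied constants. It follows that $\kappa_t\ne0$ and $\log|\Delta_nU|=H\log\delta_n+O(\log n)$. Hence $\hat H=H$.

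Let $d=2^{|n-n'|}$. Since $\one_{(0,1]}\le|\chi_H|$, the covariance of either of $\xi_n,\zeta_n$ with either of $\xi_{n'},\zeta_{n'}$ is bounded in modulus by
$$\int_0^\infty|\chi_H(u)|\,d^{1/2}|\chi_H(ud)|\,du\le v_H^{1/2}\Big\{\Big(\int_0^{d^{-1/2}}\!\!\chi_H^2\Big)^{1/2}+\Big(\int_{d^{1/2}}^\infty\chi_H^2\Big)^{1/2}\Big\}\le Cd^{-H/2}.$$
Here we split the integral at $d^{-1/2}$ and used the Cauchy--Schwarz inequality and (\ref{chi}). By the formula for Gaussian fourth moments, the averages of $\xi_n^2$ and of $\xi_n\zeta_n$ over $n\le N^2$ have variances $O(N^{-2})$. These are summable in $N$, so the averages converge almost surely to $v_H$ and $\rho/(H+\frac12)$. By (\ref{size}) and (\ref{approx}), the ratio in the definition of $\hat\kappa$ tends to $\ep\rho\kappa_t/\{(H+\frac12)v_H\}$. \eop

The next lemma is Abel's inversion formula in the form we need.

\head{Lemma 3.2:} {\it We have $|\phi_H(u)|\le C(1+u)^{-H-3/2}$ and $\int_0^\infty\phi_H=0$. For $0<h\le t$, almost surely,}
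\begin{equation}\label{abel}
\frac1h\int_0^tg\Big(\frac{t-s}h\Big)dB_s=h^{-H-1/2}\int_0^\infty\phi_H(u)\,B^H_{(t-hu)_+}\,du .
\end{equation}

\head{Proof:} For $H=1/2$ this is integration by parts. Let $H<1/2$ and $c_H=\pi^{-1}\cos\pi H$. The function $\phi_H$ is bounded on $[0,2]$. For $u\ge2$,
\begin{align*}
\phi_H(u)&=-c_H(H+\tfrac12)\int_0^1(u-v)^{-H-3/2}g(v)\,dv,\\
\int_0^u\phi_H(v)\,dv&=c_H\int_0^1(u-v)^{-H-1/2}g(v)\,dv .
\end{align*}
This proves the first two claims. The beta integral $\int_y^v(v-u)^{H-1/2}(u-y)^{-H-1/2}du=1/c_H$ gives
$$\int_0^v(v-u)^{H-1/2}\phi_H(u)\,du=g(v),\qquad v\ge0 .$$
Insert the definition of $B^H$ in the right side of (\ref{abel}) and apply the stochastic Fubini theorem. With $v=(t-s)/h$, the integrand of $dB_s$ is $h^{-1}\int_0^v(v-u)^{H-1/2}\phi_H(u)\,du=h^{-1}g(v)$. \eop

\head{Proof of Theorem 2.2:} We first bound the error of each $\hat\theta_j$ on $A$. Substitute $B^H_s=B^H_t-\kappa_tU_t+\kappa_tU_s-R_{s,t}$ in (\ref{abel}). The terms which are constant in $s$ disappear, since $\int\phi_H=0$. By (\ref{Z}) and Lemma 3.1,
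$$Q_h=\int_0^1g(u)\frac{\theta(t-hu)}{V_{t-hu}}\,du+\ep N_h,$$
where
$$N_h=\frac{\bar\rho}h\int_0^tg\Big(\frac{t-s}h\Big)dB'_s-\rho h^{-H-1/2}\int_0^\infty\phi_H(u)R_{(t-hu)_+,t}\,du .$$
By Taylor's formula there is a vector $\vartheta$ with first coordinate $\theta(t)$ such that $|\theta(t-hu)-z(u)^\top\vartheta|\le Lh^\beta$ for $0\le u\le1$. Hence
$$|Q_h-\Sigma_h\vartheta|\le\sqrt{q+1}\,Lh^\beta/V_*+\ep|N_h| .$$
The least eigenvalue of $\Sigma_h$ is at least $w_0/V^*$. Therefore
\begin{equation}\label{bn}
|\hat\theta_j-\theta(t)|\le b_j+n_j,\qquad n_j=w_0^{-1}V^*\ep|N_{h_j}| .
\end{equation}

Next we bound $N_h$. Its first term is Gaussian, with $L^8$ norm at most $C\bar\rho h^{-1/2}$. By Minkowski's inequality and $(V_2)$, the $L^8$ norm of the second term on $A$ is at most $M$ times
$$S(h)=h^{-H-1/2}\int_0^\infty|\phi_H(u)|\,\omega(hu\wedge T)\,du .$$
If $H=1/2$, then $\phi_H$ vanishes outside $[0,1]$ and $S(h)\le Ch^{\gamma-1/2}$. If $H<1/2$, Lemma 3.2 and the substitution $\delta=hu$ give
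$$S(h)\le C\int_0^\infty\frac{\omega(\delta\wedge T)}{(h+\delta)^{H+3/2}}\,d\delta\le C\Big(1+\ep h^{-H}+\int_0^T(h+\delta)^{\gamma-3/2}d\delta\Big).$$
The last integral is $O(h^{\gamma-1/2})$ for $\gamma<1/2$, equals $\log(1+T/h)$ for $\gamma=1/2$, and is $O(1)$ for $\gamma>1/2$.

Let $m\ge0$ be the least integer with $h_m^\beta\le r_\ep$. Since $\ep\le r_\ep\le2$, we have $h_j\ge c\,r_\ep^{1/\beta}\ge c\,\ep^{1/\beta}$ for $j\le m$. For these $j$ the definition of $r_\ep$ gives
\begin{gather*}
\ep\bar\rho h_j^{-1/2}\le Cr_\ep,\qquad\ep h_j^{\gamma-1/2}\le Cr_\ep\ \ (\gamma\le1/2),\\
\ep\log(1+T/h_j)\le C\ep\log(1/\ep),\qquad\ep^2h_j^{-H}\le C\ep .
\end{gather*}
The last inequality uses $H\le1/2\le\beta$. In all cases $\ep\|\one_AN_{h_j}\|_8\le Cr_\ep$. By $(V_1)$ and H\"older's inequality,
\begin{equation}\label{n4}
\|\one_An_j\|_4\le Cr_\ep,\qquad0\le j\le m .
\end{equation}

Finally we combine the bandwidths. By (\ref{bn}) and $b_{j+1}\le b_j$,
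$$|\hat\theta_{j+1}-\hat\theta_j|\le4b_j+(n_j-b_j)_++(n_{j+1}-b_{j+1})_+ .$$
So truncation changes the $j$th increment in (\ref{est}) by at most $(n_j-b_j)_++(n_{j+1}-b_{j+1})_+$. Use this for $j<m$, and bound the truncated increments with $j\ge m$ by $4b_j$. The final projection on $[-L,L]$ cannot increase the error. We obtain
\begin{align*}
|\hat\theta(t)-\theta(t)|&\le|\hat\theta_m-\theta(t)|+2\sum_{j\le m}(n_j-b_j)_++4\sum_{j\ge m}b_j\\
&\le Cb_m+n_m+C\sum_{j\le m}n_j^2h_j^{-\beta},
\end{align*}
because $(n-b)_+\le n^2/b$ and $b_j\ge Lh_j^\beta$. By $(V_1)$, $\|\one_Ab_m\|_2\le Ch_m^\beta$. Together with (\ref{n4}) this yields
$$\|\one_A(\hat\theta(t)-\theta(t))\|_2\le C\big(h_m^\beta+r_\ep+r_\ep^2h_m^{-\beta}\big)\le Cr_\ep .$$
By Lemma 1.1 the event $A^c$ adds at most $C\ep\le Cr_\ep$, and (\ref{toJ}) gives the bound for $J(t)$. \eop

If the volatility is a given functional of $W$, a change of $\theta$ alone can make the laws of $X$ mutually singular. For the lower bound we therefore change $\theta$ and $Y$ together, so that $X$ remains the same functional of a shifted Brownian motion.

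Let $p_1\ge0$ and $p_2$ satisfy $\rho p_1+\bar\rho p_2=1$. Let $f\in\Theta_\beta(L)$ satisfy $p_1|f|_2\le\ep$, and let $0<\eta\le1$. We use one of two links:
$$\ell(y)=\eta y\ \mbox{ (allowed if $f\ge0$)},\qquad\ell(y)=\arctan\eta y\ \mbox{ (allowed if $\gamma\le H$)}.$$
On a space carrying $(B,B')$, with $W=\rho B+\bar\rho B'$, consider the equation
\begin{equation}\label{volt}
Y=B^H+D,\qquad D_t=p_1\int_0^t(t-u)^{H-1/2}\lambda_u\,du,\qquad\lambda_u=\ep^{-1}f(u)e^{-\ell(Y_u)} .
\end{equation}

\head{Lemma 3.3:} {\it Equation (\ref{volt}) has a continuous solution adapted to the filtration of $B$. Take $\theta=f$ and $\sigma=xe^{\ell(y)}$ in (\ref{sde}), and let $P_f$ be the law of $X$. There is $\eta>0$, depending only on $K,M,H,\gamma,T$, for which the following statements hold, as they do for all smaller $\eta$.

\noindent(a) Condition $(V_1)$ holds, $\|\sup_te^{|\ell(Y_t)|}\|_{16}\le C$, and $\|Y_t-Y_s\|_{32}\le C|t-s|^H$.

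\noindent(b) Condition $(V_2)$ holds provided that
\begin{equation}\label{Dcond}
\|D_t-D_s\|_8\le\tfrac12M(t-s)^{H+\gamma},\qquad0\le s\le t\le T .
\end{equation}
(c) The Kullback divergence satisfies ${\rm KL}(P_f,P_0)\le C(p_1^2+p_2^2)|f|_2^2/\ep^2$.}

\head{Proof:} For the arctangent link, (\ref{volt}) is, path by path, a Volterra equation for $D$ with an integrable kernel and a Lipschitz nonlinearity. Picard iteration gives a continuous adapted solution. For the linear link the same argument applies with $\exp(-\eta B^H-\eta D_+)$ in place of $e^{-\ell(Y)}$. The resulting $D$ is nonnegative, so it solves (\ref{volt}). In both cases
$$X_t=x_0\exp\Big\{\int_0^tf(s)\,ds+\ep\int_0^tV_s\,dW_s-\frac{\ep^2}2\int_0^tV_s^2\,ds\Big\},\qquad V=e^{\ell(Y)} .$$
The constants in the rest of this proof do not depend on $\eta$.

(a) Let $B^*=\sup_{t\le T}|B^H_t|$. It has all exponential moments by Fernique's theorem. We claim that $|D|\le B^*+C$. For the arctangent link, $|D|\le Cp_1|f|_2/\ep\le C$ by the Cauchy--Schwarz inequality. For the linear link, suppose that $D_t>B^*$, and let $s$ be the last time before $t$ at which $D_s\le B^*$. On $[s,t]$ we have $Y\ge0$, and so $\lambda\le f/\ep$. The kernel is nonincreasing and $\lambda\ge0$. Hence
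$$D_t\le D_s+p_1\ep^{-1}\int_s^t(t-u)^{H-1/2}f(u)\,du\le B^*+C .$$
This proves the claim. Thus $|Y|\le2B^*+C$ and $|\ell(Y)|\le\eta(2B^*+C)$, which gives the second assertion. Also $V+V^{-1}\le2\cosh(\eta(2B^*+C))$, and the $L^8$ norm of the right side tends to $2<K$ as $\eta\to0$. This gives $(V_1)$.

For $\delta=t-s>0$ and $u<t$ put $\chi_{s,t}(u)=\delta^{H-1/2}\chi_H((t-u)/\delta)$. Then
\begin{equation}\label{incr}
B^H_t-B^H_s=\int_0^t\chi_{s,t}(u)\,dB_u,\qquad D_t-D_s=p_1\int_0^t\chi_{s,t}(u)\lambda_u\,du .
\end{equation}
We have $\int\chi_{s,t}^2\le v_H\delta^{2H}$ and $p_1|\lambda|_2\le e^{2B^*+C}$. The bound on $Y_t-Y_s$ follows.

(b) Take $\kappa_t=1/\ell'(Y_t)$. For the linear link, $R_{s,t}=-(D_t-D_s)$. For the arctangent link, $|\ell''|\le\eta^2$ and $1/\ell'(y)\le(1+y^2)/\eta$. Therefore
$$|R_{s,t}|\le|D_t-D_s|+\eta(1+Y_t^2)|Y_t-Y_s|^2 .$$
The last term has $L^8$ norm at most $C\eta(t-s)^{2H}$. Since $\gamma\le H$, this is at most $\frac12M(t-s)^{H+\gamma}$ for small $\eta$.

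(c) Put $(\tilde B_t,\tilde B'_t)=(B_t,B'_t)+(p_1,p_2)\int_0^t\lambda_u\,du$ and $\tilde W=\rho\tilde B+\bar\rho\tilde B'$. Then $d\tilde W_t=dW_t+\lambda_t\,dt$ and $Y_t=\int_0^t(t-s)^{H-1/2}d\tilde B_s$. Integrating by parts, and using $f=\ep V\lambda$, we get
\begin{align*}
Y_t&=t^{H-1/2}\tilde B_t+(\tfrac12-H)\int_0^t(t-s)^{H-3/2}(\tilde B_t-\tilde B_s)\,ds,\\
X_t&=x_0\exp\Big\{\ep\int_0^te^{\ell(Y_s)}d\tilde W_s-\frac{\ep^2}2\int_0^te^{2\ell(Y_s)}ds\Big\}.
\end{align*}
By Theorem A.1, $X$ is a Borel function of $(\tilde B,\tilde B')$ which does not depend on $f$. For $f=0$ this pair is a planar Brownian motion. A measurable map cannot increase the divergence, so Theorem A.2 gives ${\rm KL}(P_f,P_0)\le\frac12(p_1^2+p_2^2)E|\lambda|_2^2$. Now use (a). \eop

\head{Proof of Theorem 2.3:} Use the arctangent link if $\gamma\le H$, and the linear link otherwise. The model with $f=0$ belongs to $\cM(H,\gamma,\rho)$. Suppose that a nonnegative $f\in\Theta_\beta(L)$ satisfies $p_1|f|_2\le\ep$, (\ref{Dcond}) and ${\rm KL}(P_f,P_0)\le1/2$. In the two models the values of $\theta(t_0)$ differ by $f(t_0)$, and those of $J(t_0)$ by at least $x_0f(t_0)$. By (A.1) both minimax risks are then at least $cf(t_0)$. We make three choices of $f$, each with a sufficiently small constant $c_0>0$.

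{\it The independent part of the noise.} If $\bar\rho>0$, take
$$(p_1,p_2)=(0,1/\bar\rho),\qquad h=a(\ep\bar\rho)^{2/(2\beta+1)},\qquad f=c_0h^\beta\psi_h .$$
Then $D=0$ and the divergence is at most $Cc_0^2$. This gives the lower bound $c(\ep\bar\rho)^{2\beta/(2\beta+1)}$.

In the remaining two choices $(p_1,p_2)=(\rho,\bar\rho)$, so that $p_1^2+p_2^2=1$. With $\delta=t-s$ we shall use the estimate
\begin{equation}\label{L1}
\int_{-\infty}^t|\chi_{s,t}(u)|\,\psi_h(u)\,du\le C(\delta\wedge h)^{H+1/2} .
\end{equation}
The bound with $\delta$ holds because $\chi_H$ is integrable. The bound with $h$ holds because $\chi_{s,t}(u)$ is the difference of $(t-u)^{H-1/2}$ and $(s-u)^{H-1/2}\one_{u<s}$, each of which has integral at most $Ch^{H+1/2}$ over an interval of length $2h$.

{\it The case $\gamma<1/2$ or $\gamma=H=1/2$.} Take
$$h=a\ep^{2/(2\beta+1-2\gamma)},\qquad f=c_0h^\beta\psi_h .$$
Then $f/\ep\le Cc_0h^{\gamma-1/2}\psi_h$ and $|f|_2/\ep\le Cc_0h^\gamma\le Cc_0$. By (\ref{incr}), (\ref{L1}) and Lemma 3.3(a),
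$$\|D_t-D_s\|_8\le Cc_0h^{\gamma-1/2}(\delta\wedge h)^{H+1/2}\le Cc_0\delta^{H+\gamma} .$$
All the requirements hold for small $c_0$, and $f(t_0)=c_0a^\beta r_\ep^*$.

{\it The case $\gamma=1/2$, $H<1/2$.} Take
$$f=c_0\ep\sum_{j=0}^m\psi_{h_j},\qquad h_j=a2^{-j},\qquad m=\lfloor\beta^{-1}\log_2(1/\ep)\rfloor .$$
The $\alpha$-H\"older constant of $f^{(q)}$ is at most $Cc_0\ep2^{m\beta}\le Cc_0$. Moreover $f\le c_0\ep(m+1)\le Cc_0$ and $|f|_2\le Cc_0\ep$, while $f(t_0)=c_0\ep(m+1)\ge c\,r_\ep^*$. It remains to check (\ref{Dcond}).

Put $F_j(u)=\psi_{h_j}(u)\exp\{-\ell(Y_{u_+})\}$ for $u\le T$. This vanishes for $u\le0$, since $h_j\le a\le t_0$. Hence
$$D_t-D_s=\rho c_0\sum_{j=0}^m\int_{-\infty}^t\chi_{s,t}(u)F_j(u)\,du .$$
By (\ref{L1}), the integrals with $h_j\le\delta$ have total $L^8$ norm at most
$$C\sum_{h_j\le\delta}h_j^{H+1/2}\le C\delta^{H+1/2}.$$
For the others we use cancellation. Since $H<1/2$,
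$$\int_0^\infty\chi_H(u)\,du=\lim_{y\to\infty}\frac{y^{H+1/2}-(y-1)^{H+1/2}}{H+1/2}=0,$$
so $F_j(u)$ may be replaced by $F_j(u)-F_j(t)$. Let $\nu=\frac12\min(H,\frac12-H)$. By Lemma 3.3(a), for all $u\le t$,
$$\|F_j(u)-F_j(t)\|_8\le C\Big(1\wedge\frac{t-u}{h_j}\Big)+C\big(T\wedge(t-u)\big)^H\le C\Big(\frac{t-u}{h_j}\Big)^\nu .$$
By (\ref{chi}), $\int_0^\infty|\chi_H(u)|u^\nu du<\infty$. The $j$th integral therefore has $L^8$ norm at most $C\delta^{H+1/2}(\delta/h_j)^\nu$. The sum of these bounds over $h_j>\delta$ is at most $C\delta^{H+1/2}$. Thus $\|D_t-D_s\|_8\le Cc_0\delta^{H+1/2}$, and (\ref{Dcond}) holds for small $c_0$.

Both minimax risks are now bounded below by a multiple of each of the two terms of $r_\ep$. This proves the theorem. \eop

\section{Alternate Estimator and Exact Constant for It\^o Volatility}
When $U$ is an It\^o process driven by $W$, no smoothing is needed. Let ${\cal I}$ be the class of models which satisfy $(V_1)$ and in which
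$$dU_t=\Lambda_t(dW_t+\mu_t\,dt),\quad t\le\tau,\qquad\sup_{a\le t\le T}\|\one_AV_t\mu_t\|_2\le M .$$
Here $\Lambda$ and $\mu$ are unknown continuous adapted processes, and $\Lambda$ has no zeros. By (\ref{Z}), $\Lambda_t=\ep^{-1}d\langle U,Z\rangle_t/dt$. By Theorem A.1, on $A$, the process
$$\Gamma_t=Z_t-\ep\int_0^t\frac{dU_s}{\Lambda_s}=\int_0^t\Big(\frac{\theta(s)}{V_s}-\ep\mu_s\Big)ds$$
is a Borel function of $X$ which does not depend on the model. It is continuously differentiable, and
\begin{equation}\label{exact}
V_t\Gamma'_t=\theta(t)-\ep V_t\mu_t .
\end{equation}
Define $\tilde\theta(t)=\one_A[V_t\Gamma'_t]_L$. This estimator does not involve $\beta$, $K$ or $M$. By (\ref{exact}) and Lemma 1.1 with $p=8$,
\begin{equation}\label{up}
E|\tilde\theta(t)-\theta(t)|^2\le\ep^2M^2+L^2P(A^c)\le\ep^2M^2+C\ep^8 .
\end{equation}
Only the continuity of $\theta$ and the bound $|\theta|\le L$ were used.

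We show that the constant $M^2$ cannot be lowered. Fix $t_0\in[a,T]$, $0<M'<M$, and $h\le a$ with $M'\sqrt{2h}\le1$. Apply Lemma 3.3 with
$$H=\gamma=\tfrac12,\qquad\rho=1,\qquad(p_1,p_2)=(1,0),\qquad f=\pm\ep M'\psi_h$$
and the arctangent link. Both functions belong to $\Theta_\beta(L)$ for small $\ep$. Here $dY_t=dW_t+\lambda_t\,dt$. It\^o's formula gives $\Lambda=\ell'(Y)>0$ and
$$V_t\mu_t=\frac{f(t)}\ep+V_t\,\frac{\ell''(Y_t)}{2\ell'(Y_t)} .$$
Since $|\ell''/\ell'|\le\eta$ and $V\le e^{\pi/2}$, we have $|V_t\mu_t|\le M$ for small $\eta$. So both models belong to ${\cal I}$. By Lemma 3.3(c) and Pinsker's inequality, each of the two laws is within total variation distance $C\sqrt h$ of $P_0$. The values of $\theta(t_0)$ differ by $2\ep M'$. Hence (A.1) gives
$$\liminf_{\ep\to0}\ep^{-2}\cR_\ep(t_0,{\cal I})^2\ge M'^2(1-C\sqrt h).$$
Let $h\to0$ and then $M'\to M$. Together with (\ref{up}), this proves the following result.

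\head{Theorem 4.1:} {\it For every $\beta>0$ and $t\in[a,T]$,}
$$\lim_{\ep\to0}\ \ep^{-2}\inf_{\check\theta}\sup_{\cal I}E|\check\theta-\theta(t)|^2=\lim_{\ep\to0}\ \ep^{-2}\sup_{\cal I}E|\tilde\theta(t)-\theta(t)|^2=M^2 .$$

\bigskip
\centerline{\bf Appendix}
\medskip
We collect the known results used above.

\head{Theorem A.1} (Karandikar (1995)): {\it There is a Borel map $\Phi$ on pairs of continuous paths with the following property. On any filtered probability space, for every continuous semimartingale $N$ and every continuous adapted process $F$, we have $\Phi(F,N)=\int_0^\cdot F\,dN$ almost surely.}

\medskip
By the product rule, quadratic variations and covariations also have such model-free versions. We apply the theorem to processes stopped at $\tau$ where necessary.

\head{Theorem A.2} (Lehec (2013), Proposition 1): {\it Let ${\bf B}$ be a finite-dimensional Brownian motion on a filtered probability space, and let $u$ be a progressively measurable process with $\int_0^T|u_s|^2ds<\infty$ almost surely. The Kullback divergence of the law of ${\bf B}+\int_0^\cdot u_s\,ds$ from the Wiener measure is at most $\frac12E\int_0^T|u_s|^2ds$.}

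\head{Remarks:} Let $P$ and $P'$ be probability measures, let $v,v'$ be real numbers, and let $\check v$ be a statistic. Integrating $(\check v-v)^2+(\check v-v')^2\ge\frac12(v-v')^2$ with respect to $P\wedge P'$ gives
\begin{equation}
\max\{E(\check v-v)^2,\,E'(\check v-v')^2\}\ge\tfrac14(v-v')^2\{1-{\rm TV}(P,P')\}.\tag{A.1}
\end{equation}
Here TV is the total variation distance. Pinsker's inequality states that ${\rm TV}\le({\rm KL}/2)^{1/2}$ (cf. Tsybakov (2009), Chapter 2).

\head{References:}
\begin{description}
\item Delattre, S. and Hoffmann, M. (2001) The Pinsker bound in mixed Gaussian white noise, {\it Math. Methods Statist.}, {\bf 10}, 283--315.
\item Friz, P. and Shekhar, A. (2013) Doob--Meyer for rough paths, {\it Bull. Inst. Math. Acad. Sin. (N.S.)}, {\bf 8}, 73--84.
\item Gatheral, J., Jaisson, T. and Rosenbaum, M. (2018) Volatility is rough, {\it Quant. Finance}, {\bf 18}, 933--949.
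\item Gloter, A. (2007) Efficient estimation of drift parameters in stochastic volatility models, {\it Finance Stoch.}, {\bf 11}, 495--519.
\item Gubinelli, M. (2004) Controlling rough paths, {\it J. Funct. Anal.}, {\bf 216}, 86--140.
\item Hobson, D.G. and Rogers, L.C.G. (1998) Complete models with stochastic volatility, {\it Math. Finance}, {\bf 8}, 27--48.
\item Hull, J. and White, A. (1987) The pricing of options on assets with stochastic volatilities, {\it J. Finance}, {\bf 42}, 281--300.
\item Ibragimov, I.A. and Has'minskii, R.Z. (1981) {\it Statistical Estimation: Asymptotic Theory}, Springer, New York.
\item Karandikar, R.L. (1995) On pathwise stochastic integration, {\it Stochastic Process. Appl.}, {\bf 57}, 11--18.
\item Khlifa, M.B.H., Mishura, Y., Ralchenko, K. and Zili, M. (2016) Drift parameter estimation in stochastic differential equation with multiplicative stochastic volatility, {\it Mod. Stoch. Theory Appl.}, {\bf 3}, 269--285.
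\item Khlifa, M.B.H., Mishura, Y., Ralchenko, K., Shevchenko, G. and Zili, M. (2018) Stochastic differential equations with generalized stochastic volatility and statistical estimators, {\it Theory Probab. Math. Statist.}, {\bf 96}, 1--13.
\item Kutoyants, Y. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.
\item Lehec, J. (2013) Representation formula for the entropy and functional inequalities, {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 49}, 885--899.
\item Lepskii, O.V. (1990) On a problem of adaptive estimation in Gaussian white noise, {\it Theory Probab. Appl.}, {\bf 35}, 454--466.
\item Prakasa Rao, B.L.S. (2024a) Nonparametric estimation of linear multiplier for SDEs driven by generalized stochastic volatility, arXiv:2412.00005.
\item Prakasa Rao, B.L.S. (2024b) Nonparametric estimation of trend for stochastic differential equations driven by multiplicative stochastic volatility, arXiv:2411.06865.
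\item Prakasa Rao, B.L.S. (2026) Nonparametric estimation of linear multiplier for processes driven by a Hermite process, arXiv:2602.16223.
\item Romano, M. and Touzi, N. (1997) Contingent claims and market completeness in a stochastic volatility model, {\it Math. Finance}, {\bf 7}, 399--412.
\item Tsybakov, A.B. (2009) {\it Introduction to Nonparametric Estimation}, Springer, New York.
\item Wang, C.D. and Mykland, P.A. (2014) The estimation of leverage effect with high-frequency data, {\it J. Amer. Statist. Assoc.}, {\bf 109}, 197--215.
\end{description}
\end{document}
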